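\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\xs}{x^\star}
\newcommand{\Es}{E^\star}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Last-Iterate Convergence of Distributed Mirror Descent with Integral Feedback for Monotone Games on Polyhedra\\ under Non-Resonant Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

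\begin{document}
\maketitle

\begin{abstract}
Mirror descent cycles in zero-sum games with a fully mixed equilibrium, whatever its learning rate. We prove that its distributed version with integral feedback typically converges, with no extragradient step, averaging or added anchor. The setting is a differentiable monotone game on a polyhedron in $\R^d$ that has an equilibrium and is split into monotone parts over a connected undirected network. The agents share a mirror map that is strongly convex, locally H\"older and Legendre on every face, such as the entropy. For all but finitely many ratios of the agents' learning rates, every trajectory converges to a Nash equilibrium. Equilibria may be non-unique and may lie on the boundary. The exceptional ratios do not depend on the network or the mirror map. When a quasi-strict equilibrium exists there are at most $\lfloor d/2\rfloor$ of them, and this bound is attained. For operators of at most linear growth, the noisy discrete algorithm converges almost surely under standard diminishing step-sizes. For non-exceptional ratios, small constant step-sizes suffice for the entropic algorithm in every zero-sum matrix game, and they give a linear rate at smooth nondegenerate interior equilibria.
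\end{abstract}

\section{Introduction}

In distributed optimization, the data of a problem are divided among agents who can only talk to their neighbors. An algorithm is usually judged by how little it loses against a centralized method with access to all the data. Disagreement between agents, differences between their data and mismatched learning rates are all treated as sources of error.

\emph{Integral feedback} removes the bias that heterogeneous data would otherwise cause \cite{wang,kia}. Sun and Shahrampour combined it with mirror descent \cite{ny}. For convex local costs with a strongly convex sum, they proved asymptotic convergence \cite{ss1} and then, by linearization, local exponential convergence \cite{ss2}. The latter paper leaves the analysis of its Euler discretization open. Subsequent work treats related discrete-time, stochastic and relatively smooth methods \cite{sfs,borovykh,qiu}. These results concern minimization, where centralized mirror descent already works.

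In games it does not. In a zero-sum game with a fully mixed equilibrium, continuous-time mirror descent is recurrent \cite{mpp}, and multiplicative weights moves away from equilibrium \cite{bailey}. The usual remedies change the algorithm. One family uses extragradient or optimistic steps \cite{dp,mert19}, and distributed min-max methods have adopted these \cite{rogozin,mt}. Under noise, even the extragradient method can fail unless its two step-sizes are scaled differently \cite{hsieh}. Another family adds auxiliary states designed to dissipate energy \cite{holding,you,gao}. For Euclidean integral feedback without such additions, convergence in two-network zero-sum games was proved under strict convexity--concavity \cite{gc}.

In this work we show that the algorithm of \cite{ss1,ss2} needs no remedy. \emph{Distributing mirror descent is enough to make it converge.} We let agent $i$ use a learning rate $\eta_i$, and we consider differentiable monotone games on polyhedra, with mirror maps that are Legendre on every face (Assumptions \ref{as:game}--\ref{as:phi}).
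\begin{itemize}
\item Outside a finite set of \emph{resonant} ratios $\eta_1:\dots:\eta_n$, all agents converge to a common Nash equilibrium from every starting point. This holds in continuous time and, for operators of at most linear growth, almost surely with noise and diminishing step-sizes (Theorem \ref{thm:main}). We assume neither strict monotonicity, nor uniqueness, nor strict complementarity.
\item For non-resonant ratios and small constant step-sizes, the Euler discretization of \cite{ss2} converges linearly at smooth nondegenerate interior equilibria. With the entropy, it converges in every zero-sum matrix game (Theorem \ref{thm:const}).
\item Equal learning rates are non-resonant for almost every splitting of any given matrix game. For unconstrained linear games, every resonant ratio produces a cycle for some mirror map (Section \ref{sec:ex}).
\end{itemize}
The mechanism is as follows. A cycle can survive only if all agents follow it in exact agreement, since disagreement dissipates energy. Monotonicity forces every local operator to act linearly along such a cycle. Agreement then becomes a generalized eigenvalue condition on the learning rates. Most of the work lies at the boundary, where dual variables diverge and trajectories can linger near points that are not equilibria.

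Two earlier ideas are close to ours. Holding and Lestas \cite{holding} showed that limiting solutions of Euclidean saddle-point flows obey linear equations, and Lemma \ref{lem:rigid} is a monotone-operator form of that observation. The quenching of coupled oscillators by a frequency mismatch is known as amplitude death \cite{aek}. To our knowledge, the finiteness of the resonant set and the resulting global convergence theorems are new. Our step-size thresholds and rate constants come from compactness arguments, and we claim no complexity improvement over extragradient methods.

\section{Problem Formulation}

{\bf Notation:} We write $[n]=\{1,\dots,n\}$ and use the Euclidean norm. Bold letters stack the agents' vectors. For a face $E$ of a polyhedron, $\ri E$ is its relative interior, $T_E=\operatorname{span}(E-E)$, and $P_E$ is the orthogonal projection onto $T_E$. The polyhedron counts as one of its own faces. The one-sided directional derivative of $\phi$ is $\phi'(x;v)$. The constant $C$ may change from line to line.

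\subsection{Distributed Monotone Games}

Let $\Xc\subseteq\R^d$ be a polyhedron, possibly unbounded. Agent $i\in[n]$ knows an operator $g_i:\Xc\to\R^d$. The network seeks an \emph{equilibrium}, that is, a point $\xs\in\Xc$ with
\begin{equation}\label{eq:vi}
\ip{G(\xs)}{x-\xs}\ge0\quad\text{for all }x\in\Xc,\qquad G=\sum_{i=1}^n g_i .
\end{equation}
When $G$ stacks the gradients of the players' convex costs with respect to their own strategies, these points are the Nash equilibria. For example, the zero-sum matrix game $\min_p\max_q p^\top Aq$ with $A=\sum_iA_i$ has $g_i(p,q)=(A_iq,-A_i^\top p)$ on a product of two simplices. Distributed optimization is the case $g_i=\nabla f_i$.

\begin{assumption}\label{as:game}
Each $g_i$ is continuous and monotone, i.e., $\ip{g_i(x)-g_i(x')}{x-x'}\ge0$ on $\Xc$. An equilibrium exists, and each $g_i$ is differentiable (relative to $\Xc$) at the equilibria.
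\end{assumption}

Components of $g_i$ orthogonal to $T_\Xc$ affect neither the problem nor the primal iterates below, so we project them out and take $g_i(x)\in T_\Xc$. By Minty's lemma for continuous monotone operators, $x\in\Xc$ is an equilibrium if and only if
\begin{equation}\label{eq:minty}
\ip{G(u)}{x-u}\le0\quad\text{for all }u\in\Xc .
\end{equation}
In particular, the equilibria form a closed convex set.

\subsection{Network Settings}

\begin{assumption}\label{as:net}
The $n\ge2$ agents communicate over a fixed connected undirected graph.
\end{assumption}

Let $\mathcal L$ be the graph Laplacian, $\Lb=\mathcal L\otimes I_d$, and $\Lb^\dagger$ its pseudo-inverse. Then $\Lb\xb=0$ exactly when all $x_i$ agree, and the range of $\Lb$ is $\{\yb:\sum_iy_i=0\}$.

\subsection{Mirror Descent}

\begin{assumption}\label{as:phi}
The distance generating function $\phi:\Xc\to\R$ is $\mu$-strongly convex and locally H\"older continuous. It is Legendre on every face $E$ in the following sense: at each $x\in\ri E$, the restriction $\phi|_E$ has a gradient $\nabla_E\phi(x)\in T_E$, and $\phi'(x;u-x)=-\infty$ for all $u\in\Xc\setminus E$.
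\end{assumption}

We call the last property \emph{steepness}. The assumption holds for every differentiable strongly convex function on $\R^d$. On a polytope defined by affine inequalities $a_j(x)\ge0$, it holds for $\sum_ja_j\log a_j$ and for $-\sum_ja_j^{\,s}$ with $0<s<1$. This includes the negative entropy on a product of simplices.

Let $\phi^\star(z)=\max_{x\in\Xc}\{\ip zx-\phi(x)\}$. The maximizer $x=\nabla\phi^\star(z)$ is a $\mu^{-1}$-Lipschitz function of $z$. For $u\in\Xc$, the Fenchel coupling \cite{ms} satisfies
\begin{equation}\label{eq:D}
\Dc(u,z)\triangleq\phi(u)+\phi^\star(z)-\ip zu=\phi(u)-\phi(x)-\ip z{u-x}\ge\tfrac\mu2\norm{u-x}^2 .
\end{equation}
We record two consequences. If $x$ is close to $u$, then $2x-u\in\Xc$ because $\Xc$ is a polyhedron, and \eqref{eq:D} gives $\Dc(u,z)\le\phi(u)-2\phi(x)+\phi(2x-u)$. Hence
\begin{equation}\label{eq:recip}
\nabla\phi^\star(z_k)\to u\quad\Longrightarrow\quad\Dc(u,z_k)\to0 .
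\end{equation}
If $u\in\ri E$, then $\Dc(u,z)\ge\phi(u)-\phi(u+v)+\ip zv$ for all small $v\in T_E$. Hence
\begin{equation}\label{eq:Pz}
\norm{P_Ez}\le C\,(1+\Dc(u,z)).
\end{equation}

Centralized mirror descent is $\dot z=-\eta G(x)$, $x=\nabla\phi^\star(z)$. In a matrix game with a fully mixed equilibrium, $\ip{G(x)}{x-u}=0$ for every $x\in\Xc$ and every equilibrium $u$. So $\Dc(u,z)$ is constant along the flow, and by convexity it cannot decrease under an Euler step. By \eqref{eq:recip}, neither version converges to an equilibrium unless it starts at one.

\subsection{Distributed Mirror Descent with Integral Feedback}

Fix learning rates $\eta_i>0$ and write
\[
x_i=\nabla\phi^\star(z_i),\qquad R_i=g_i(x_i)+(\Lb\xb)_i+y_i .
\]
The continuous-time algorithm is
\begin{equation}\label{eq:flow}
\dot z_i=-\eta_iR_i,\qquad \dot\yb=\Lb\xb,\qquad \yb(0)=0 .
\end{equation}
Its Euler discretization, with step-sizes $h_k>0$ and errors $\nu^k=(\nu_i^k)_{i\in[n]}$ in the evaluations of $g_i$, is
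\begin{equation}\label{eq:euler}
z_i^{k+1}=z_i^k-h_k\eta_i(R_i^k+\nu_i^k),\qquad \yb^{k+1}=\yb^k+h_k\Lb\xb^k,\qquad \yb^0=0 .
\end{equation}
For $\eta_i=1$, $g_i=\nabla f_i$ and $\nu^k=0$, these are the two algorithms of \cite{ss2}. Both preserve $\sum_iy_i=0$ and $y_i\in T_\Xc$. We encode the ratio of the learning rates by the vector $r$ with
\[
r_i=\bar\eta/\eta_i,\qquad \bar\eta=\Big(\sum_j\eta_j^{-1}\Big)^{-1},\qquad\text{so that}\quad\sum_ir_i=1 .
\]

\section{Main Results}

We first define the exceptional ratios and a family of Lyapunov functions. Each theorem is then followed by its proof and by the lemmas that the proof uses.

\subsection{Resonance and Lyapunov Functions}

For an equilibrium $\xs$, let $\Es$ be the face with $\xs\in\ri\Es$, and define the face
\[
E^\sharp=\{x\in\Xc:\ip{G(\xs)}{x-\xs}=0\}\supseteq\Es .
\]
The equilibrium is \emph{quasi-strict} if $\Es=E^\sharp$. Equilibria in $\ri\Xc$ are quasi-strict, and every zero-sum matrix game has a quasi-strict equilibrium \cite{gt}.

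From now on, $\xs$ is a fixed quasi-strict equilibrium if there is one, and otherwise a point in the relative interior of the equilibrium set. In both cases \emph{all equilibria lie in $\Es$}. This follows from \eqref{eq:minty} in the first case and from the definition of a face in the second. We call a face $E$ \emph{critical} if $\Es\subseteq E\subseteq E^\sharp$. Critical faces satisfy $P_EG(\xs)=0$.

Let $J_i$ be the Jacobian of $g_i$ at $\xs$, and let $J=\sum_iJ_i$. Monotonicity between $\xs+sv$ and $\xs+sv'$, for $v,v'\in\Xc-\xs$ and $s\downarrow0$, shows that the quadratic form of $J_i$ is nonnegative on $T_\Xc$. Therefore
\[
W=\{v\in T_\Xc:\ip{Jv}v=0\}
\]
is a subspace on which each of these forms vanishes, and
\begin{equation}\label{eq:skew}
\ip{J_iv}{v'}=-\ip{J_iv'}v\qquad(v\in W,\ v'\in T_\Xc,\ i\in[n]).
\end{equation}

\begin{definition}\label{def:res}
For $r\in\R^n$ with $\sum_ir_i=1$ and a critical face $E$, let
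\[
W_E(r)=\{v\in W\cap T_E:\ P_EJ_iv=r_iP_EJv\ \text{ for all }i\in[n]\}.
\]
We call $r$ \emph{resonant on $E$} if $\ip{Jv}{v'}\neq0$ for some $v,v'\in W_E(r)$. We call $r$ \emph{resonant} if it is resonant on some critical face.
\end{definition}

Neither the graph nor $\phi$ enters this definition. Next, for $u\in\Xc$ and $\wb$ with $\sum_iw_i=0$, put
\begin{align}
V_{u,\wb}&=\sum_i\eta_i^{-1}\Dc(u,z_i)+\tfrac12(\yb-\wb)^\top\Lb^\dagger(\yb-\wb),\notag\\
\Delta_{u,\wb}&=\sum_i\ip{g_i(x_i)+w_i}{x_i-u}+\xb^\top\Lb\xb\ \ge\ \sum_i\ip{g_i(u)+w_i}{x_i-u}.\label{eq:Delta}
\end{align}
Since $\nabla_z\Dc(u,z)=\nabla\phi^\star(z)-u$, we have $\dot V_{u,\wb}=-\Delta_{u,\wb}$ along \eqref{eq:flow}. Along \eqref{eq:euler},
\begin{equation}\label{eq:step}
V^{k+1}_{u,\wb}-V^k_{u,\wb}=-h_k\Delta^k_{u,\wb}-h_k\sum_i\ip{\nu_i^k}{x_i^k-u}+e_k ,
\end{equation}
where the remainder
\[
e_k=\sum_i\eta_i^{-1}\big[\phi^\star(z_i^{k+1})-\phi^\star(z_i^k)-\ip{x_i^k}{z_i^{k+1}-z_i^k}\big]+\tfrac12h_k^2\,(\xb^k)^\top\Lb\xb^k\ \ge0
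\]
does not depend on $(u,\wb)$. Set $w_i(u)=G(u)/n-g_i(u)$. We write $V$ and $\Delta$ for the choice $(\xs,\wb(\xs))$, so that
\begin{equation}\label{eq:three}
\Delta=\sum_i\ip{g_i(x_i)-g_i(\xs)}{x_i-\xs}+\frac1n\sum_i\ip{G(\xs)}{x_i-\xs}+\xb^\top\Lb\xb .
\end{equation}
Every term here is nonnegative. A bound on $V$ bounds $\xb$, $\yb$ and the $R_i$, so solutions of \eqref{eq:flow} exist for all $t\ge0$.

\subsection{Global Convergence}

\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions \ref{as:game}--\ref{as:phi} hold. There are finitely many resonant ratios, and at most $\lfloor d/2\rfloor$ if a quasi-strict equilibrium exists. If $r$ is not resonant, the following hold for every initial $\zb$.
\begin{enumerate}
\item[(i)] Along every solution of \eqref{eq:flow}, all $x_i(t)$ converge to one common equilibrium.
\item[(ii)] Suppose that $\norm{g_i(x)}\le C(1+\norm x)$. Suppose also that, conditionally on the past, $\nu^k$ has mean of norm at most $\beta_k$ and second moment at most $\sigma_k^2$, where $h_k,\beta_k,\sigma_k$ are deterministic and
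\[
\sum_kh_k=\infty,\qquad\sum_k\big(h_k\beta_k+h_k^2+h_k^2\sigma_k^2\big)<\infty .
\]
Then, almost surely, all $x_i^k$ in \eqref{eq:euler} converge to one common equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
The count follows from Lemma \ref{lem:count}, because there are finitely many critical faces, and only one in the quasi-strict case.

\emph{Step 1: a common form for (i) and (ii).} We claim that in both cases there is a right-continuous path $(\zb,\yb)$ with $V$ bounded such that, for each fixed $(u,\wb)$,
\begin{equation}\label{eq:approx}
\begin{gathered}
z_i(t)-z_i(s)=-\eta_i\int_s^tR_i+o(1),\qquad \yb(t)-\yb(s)=\int_s^t\Lb\xb+o(1),\\
V_{u,\wb}(t)-V_{u,\wb}(s)=-\int_s^t\Delta_{u,\wb}+o(1),
\end{gathered}
\end{equation}
as $s\to\infty$, uniformly in $t\ge s$. In case (i) the errors are zero.

In case (ii), put $\gamma_k=h_k\beta_k+h_k^2+h_k^2\sigma_k^2$. The smoothness of $\phi^\star$ and the growth bound give $e_k\le Ch_k^2(1+V^k+\norm{\nu^k}^2)$. By \eqref{eq:step}, $(1+V^k)/\prod_{j<k}(1+C\gamma_j)$ is a nonnegative supermartingale, so $V^k$ is almost surely bounded. It follows that $\sum_ke_k<\infty$ almost surely. The series $\sum_kh_k\nu^k$ and $\sum_kh_k\ip{\nu^k}{\xb^k}$ also converge almost surely, since their conditional means are absolutely summable and their conditional variances are summable. On this event, hold the $k$th iterate for a time $h_k$. The resulting path satisfies \eqref{eq:approx} for all $(u,\wb)$ simultaneously. The rest of the proof is deterministic.

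\emph{Step 2: a candidate limit.} Let $\bar x(t)=\frac1{nt}\int_0^t\sum_ix_i$. By \eqref{eq:Delta} and \eqref{eq:approx} with $\wb=\wb(u)$, we have $\limsup_t\ip{G(u)}{\bar x(t)-u}\le0$ for all $u\in\Xc$. By \eqref{eq:minty}, every cluster point of $\bar x(t)$ is an equilibrium and so lies in $\Es$. Choose an affine function $a\ge0$ on $\Xc$ that vanishes exactly on $\Es$. Then $a(\bar x(t))\to0$, so there are times $t_k\to\infty$ with $a(x_1(t_k))\to0$.

Apply Lemma \ref{lem:orbit} to these times. The limit orbit passes through a point $\hat x\in\Es$, so its face is $\Es$. By Lemma \ref{lem:const}, it is constant. Thus, along a subsequence,
\[
x_i(t_k)\to\hat x\in\ri\Es,\qquad \yb(t_k)\to\hat\yb,\qquad c_i\triangleq g_i(\hat x)+\hat y_i\perp T_{\Es}.
\]
Let $\hat V=V_{\hat x,\hat\yb}$. By \eqref{eq:recip}, \eqref{eq:Delta} and \eqref{eq:approx}, $\hat V(t_k)\to0$ and
\begin{equation}\label{eq:hatV}
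\hat V(t)\le o(1)-\int_{t_k}^t\sum_i\ip{c_i}{x_i-\hat x}\qquad\text{as $k\to\infty$, uniformly in }t\ge t_k .
\end{equation}
It suffices to show that $\ip{c_i}{x-\hat x}\ge0$ for all $i$ and all $x\in\Xc$. Summing over $i$ then shows that $\hat x$ is an equilibrium, and \eqref{eq:hatV} gives $\hat V(t)\to0$.

\emph{Step 3: geometry near $\hat x$.} Near the origin, $\Xc-\hat x$ coincides with a cone $T_{\Es}+\operatorname{cone}\{v_1,\dots,v_m\}$, where $v_j\notin T_{\Es}$. For small $\epsilon>0$ and $x=\nabla\phi^\star(z)$ near $\hat x$, \eqref{eq:D} gives $\epsilon\ip z{v_j}\le\phi(x+\epsilon v_j)-\phi(x)$. Continuity and steepness therefore imply
\begin{equation}\label{eq:deep}
\nabla\phi^\star(z)\to\hat x\quad\Longrightarrow\quad-\ip z{v_j}\to+\infty .
\end{equation}
By Carath\'eodory's theorem, such an $x$ can be written as $\hat x+v_0+\sum_j\lambda_jv_j$ with $v_0\in T_{\Es}$ and $0\le\lambda_j\le C\norm{x-\hat x}$. Then $x-\lambda_jv_j\in\Xc$. With a H\"older exponent $\alpha\in(0,1)$, \eqref{eq:D} gives
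$-\lambda_j\ip z{v_j}\le\phi(x-\lambda_jv_j)-\phi(x)\le C\lambda_j^\alpha$. Hence, with $p=1/(1-\alpha)>1$,
\begin{equation}\label{eq:holder}
\lambda_j\le C\,(-\ip z{v_j})^{-p}\qquad\text{whenever }\ip z{v_j}<0 .
\end{equation}

\emph{Step 4: there is no escape direction.} Suppose that $\Uc=\{(i,j):\ip{c_i}{v_j}<0\}$ is nonempty, and let
\[
q(t)=\min_{(i,j)\in\Uc}\big(-\ip{z_i(t)}{v_j}\big).
\]
Choose $\rho,\theta>0$ so small that $\hat V\le\rho$ places every $x_i$ in the neighborhood of Step 3 and implies $\eta_i\ip{R_i}{v_j}\le-\theta$ for $(i,j)\in\Uc$. If $\hat V\le\rho$ and $q>0$, then \eqref{eq:holder} gives $-\sum_i\ip{c_i}{x_i-\hat x}\le Cq^{-p}$.

Fix $M>1$, and let $s_k$ be the first time after $t_k$ at which $\hat V\ge\rho$ or $q\le M$. By \eqref{eq:deep}, $q(t_k)\to\infty$, so $s_k>t_k$ for large $k$. Up to the errors in \eqref{eq:approx}, $q$ decreases at rate at least $\theta$ before $s_k$. Thus $s_k$ is finite, $q(s_k)\ge M-o(1)$, and for large $k$,
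\[
q(t)\ge M-1+\theta(s_k-t)\qquad(t_k\le t\le s_k).
\]
Inserting this into \eqref{eq:hatV} gives, with $C'$ independent of $M$ and $k$,
\begin{equation}\label{eq:trap}
\hat V(t)\le o(1)+C'\big(M-1+\theta(s_k-t)\big)^{1-p}\qquad(t_k\le t\le s_k).
\end{equation}
Take $M$ with $C'(M-1)^{1-p}<\rho/2$. Then $\hat V(s_k)<\rho$ for large $k$, so $q(s_k)\to M$. Since the $R_i$ are bounded and $q(t_k)\to\infty$, we also have $s_k-t_k\to\infty$.

Now apply Lemma \ref{lem:orbit} to the times $s_k$. By \eqref{eq:trap} and \eqref{eq:D}, the limit orbit tends to $\hat x\in\Es$ as $t\to-\infty$. By Lemma \ref{lem:const}, it is identically $\hat x$. So $x_i(s_k)\to\hat x$ along a subsequence, and \eqref{eq:deep} gives $q(s_k)\to\infty$, a contradiction. Hence $\Uc$ is empty, as Step 2 required.
\end{proof}

Four lemmas remain to be proved, all under Assumptions \ref{as:game}--\ref{as:phi}.

\begin{lemma}\label{lem:count}
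At most $\frac12\operatorname{rank}(P_EJP_E)$ ratios are resonant on a given critical face $E$.
\end{lemma}

\begin{proof}
For $v\in W_E(r)$ and $v'\in W_E(r')$, \eqref{eq:skew} gives
\[
r_i\ip{Jv}{v'}=\ip{J_iv}{v'}=-\ip{J_iv'}v=-r_i'\ip{Jv'}v=r_i'\ip{Jv}{v'} .
\]
So $\ip{Jv}{v'}=0$ if $r\ne r'$. Given $m$ distinct resonant ratios, choose for each a pair of vectors as in Definition \ref{def:res}. On these $2m$ vectors, the matrix of the form $\ip{J\cdot}\cdot$ is block diagonal with nonzero skew-symmetric $2\times2$ blocks. Its rank is $2m$.
\end{proof}

The next lemma explains why Jacobians at a single point govern the global behavior.

\begin{lemma}\label{lem:rigid}
Let $E$ be a face containing $\xs$, and let $x\in\ri E$ satisfy $\ip{g_i(x)-g_i(\xs)}{x-\xs}=0$. Then $P_E(g_i(x)-g_i(\xs))=P_EJ_i(x-\xs)$.
\end{lemma}

\begin{proof}
Translate so that $\xs=0$ and $g_i(0)=0$. Let $s\in(0,1)$ and $v\in T_E$. For small $\epsilon>0$, the point $u=sx+\epsilon v$ lies in $E$. Monotonicity and $\ip{g_i(x)}x=0$ give
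\[
0\le(1-s)\ip{g_i(u)}u+s\ip{g_i(u)-g_i(x)}{u-x}=\epsilon\ip{g_i(u)-sg_i(x)}v .
\]
Divide by $\epsilon$, let $\epsilon\downarrow0$, and use both signs of $v$. This yields $P_Eg_i(sx)=sP_Eg_i(x)$. Now divide by $s$ and let $s\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:orbit}
Consider a path with $V$ bounded that satisfies \eqref{eq:approx}, and let $t_k\to\infty$. Along a subsequence, locally uniformly on $\R$, all $x_i(t_k+\cdot)$ converge to one continuous \emph{limit orbit} $x(\cdot)$, and $\yb(t_k+\cdot)$ converges to a constant $\hat\yb$. There is a critical face $E$ such that, for all $s,t$,
\[
x(t)\in\ri E,\qquad x(t)-\xs\in W,\qquad x(t)-x(s)\in W_E(r).
\]
The function $\zeta(t)=\nabla_E\phi(x(t))$ has bounded projection $P_{\Es}\zeta$, and for every $i$,
\begin{equation}\label{eq:orbit}
\dot\zeta=-\eta_iP_E\big(g_i(x)+\hat y_i\big)=-\bar\eta P_EJ(x-\xs).
\end{equation}
\end{lemma}

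\begin{proof}
The functions $x_i(t_k+\cdot)$, $\yb(t_k+\cdot)$ and $z_i(t_k+\cdot)-z_i(t_k)$ are bounded at $0$ and uniformly Lipschitz up to vanishing errors. The Arzel\`a--Ascoli argument gives a subsequence along which they converge locally uniformly to Lipschitz functions. Call the last limit $\zeta_i$. By \eqref{eq:approx}, $\int_0^\infty\Delta<\infty$, so every term of \eqref{eq:three} vanishes on the limit. Thus the agents share one orbit $x(t)\in E^\sharp$, the limit $\hat\yb$ is constant, and $\dot\zeta_i=-\eta_i(g_i(x)+\hat y_i)$.

Fix $i,s,t$, and write $a_k=x_i(t_k+s)\to a$ and $b_k=x_i(t_k+t)\to b$. Suppose that $v_k\to v$ and that $a_k-v_k$ and $b_k+v_k$ lie in $\Xc$. Adding two instances of \eqref{eq:D} and passing to the limit gives
\begin{equation}\label{eq:exchange}
\phi(b+v)-\phi(b)+\phi(a-v)-\phi(a)\ge\ip{\zeta_i(t)-\zeta_i(s)}v .
\end{equation}
The choice $v_k=\epsilon(a_k-b_k)$, with $\epsilon\downarrow0$, shows that $\phi'(b;a-b)$ and $\phi'(a;b-a)$ are finite. By steepness, $a$ and $b$ have the same minimal face. So the whole orbit lies in $\ri E$ for one face $E\subseteq E^\sharp$. Because $\Xc$ is a polyhedron, every small constant $v_k=v\in T_E$ is also admissible for large $k$. Differentiating \eqref{eq:exchange} at $v=0$ gives
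\[
P_E\big(\zeta_i(t)-\zeta_i(s)\big)=\zeta(t)-\zeta(s).
\]
This proves the first equality in \eqref{eq:orbit}.

Next, \eqref{eq:D} and the bound on $V$ give, for $0<\epsilon<1$,
\[
\phi(a_k+\epsilon(\xs-a_k))-\phi(a_k)\ge\epsilon\big[\phi(\xs)-\phi(a_k)-\Dc(\xs,z_i(t_k+s))\big]\ge-C\epsilon .
\]
So $\phi'(a;\xs-a)$ is finite, and $\xs\in E$. Thus $E$ is critical, and $P_{\Es}\zeta$ is bounded by \eqref{eq:Pz}.

Lemma \ref{lem:rigid} now applies to every $x(t)$ and every $i$. Pairing its conclusion with $x(t)-\xs$ shows that $x(t)-\xs\in W$. Divide the first equality in \eqref{eq:orbit} by $\eta_i$ and sum over $i$. Since $\sum_i\hat y_i=0$ and $P_EG(\xs)=0$, we obtain the second equality. Finally, subtracting \eqref{eq:orbit} at two times gives $\eta_iP_EJ_iv=\bar\eta P_EJv$ for $v=x(t)-x(s)$.
\end{proof}

\begin{lemma}\label{lem:const}
If $r$ is not resonant, every limit orbit whose closure meets $\Es$ is constant.
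\end{lemma}

\begin{proof}
Let $\hat x\in\Es$ lie in the closure of the orbit, and put $b=\hat x-\xs\in W\cap T_{\Es}$. Then $x(t)-\hat x\in W_E(r)$, and the form $\ip{J\cdot}\cdot$ vanishes on $W_E(r)$. So \eqref{eq:orbit} gives $\ip{\dot\zeta}v=-\bar\eta\ip{Jb}v$ for all $v\in W_E(r)$. With $\ell(t)=-\bar\eta\ip{Jb}{x(t)-\hat x}$, strong convexity yields
\begin{equation}\label{eq:ell}
\mu\norm{x(t)-x(s)}^2\le\ip{\zeta(t)-\zeta(s)}{x(t)-x(s)}=(t-s)\big(\ell(t)-\ell(s)\big).
\end{equation}
Hence $\ell$ is nondecreasing. By \eqref{eq:orbit} and \eqref{eq:skew}, $\frac d{dt}\ip\zeta b=-\ell$. Thus $\ip\zeta b$ is concave on $\R$. It is also bounded, because $b\in T_{\Es}$, so it is constant. Therefore $\ell\equiv0$, and \eqref{eq:ell} shows that the orbit is constant.
\end{proof}

\subsection{Constant Step-Sizes and Exponential Convergence}

With a constant step-size, each Euler step injects the energy $e_k$. This is what drives the centralized method away from equilibrium. We show that, for small steps, the network dissipates enough energy to absorb it.

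\begin{theorem}\label{thm:const}
Let Assumptions \ref{as:game}--\ref{as:phi} hold, let $r$ be non-resonant, and assume one of the following.
\begin{enumerate}
\item[(a)] $\Xc$ is a product of simplices, $\phi$ is the negative entropy, the $g_i$ are affine, and $\xs$ is quasi-strict.
\item[(b)] $\xs\in\ri\Xc$, the $g_i$ are $C^1$ and $\phi$ is $C^2$ on $\ri\Xc$, and $J$ is invertible on $T_\Xc$.
\end{enumerate}
For every bounded set of initial points $\zb^0$ there is $h_0>0$ such that, with $\nu^k=0$ and $h_k=h\le h_0$, all $x_i^k$ in \eqref{eq:euler} converge to one common equilibrium. In case (b) the convergence is linear, and the flow \eqref{eq:flow} converges exponentially.
\end{theorem}

\begin{proof}
The only critical face is $E=\Es$. Write $P=P_E$ and
\[
\delta=\sum_i\ip{G(\xs)}{x_i-\xs}\le n\Delta,\qquad
\varrho^2=\sum_i\norm{PR_i}^2+\norm{\Lb\xb}^2+\delta .
\]
Choose $B$ with $V^0\le B-1$ for all the initial points. On $\{V\le B\}$, the quantities $\xb$, $\yb$, $R_i$, $\varrho$ and $Pz_i$ are bounded. The map $\Psi=(\nabla_E\phi)^{-1}:T_E\to\ri E$ is a $C^1$ diffeomorphism with symmetric positive definite derivative. For $V^k\le B$ and $h\le1$ we have
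\begin{equation}\label{eq:local}
x_i^k=\Psi(Pz_i^k)+O(\delta_k),\qquad e^{-Ch}\delta_k\le\delta_{k+1}\le e^{Ch}\delta_k,\qquad e_k\le Ch^2\varrho_k^2 .
\end{equation}
In case (b) this is immediate, since $\delta=0$ and $PR_i=R_i$. In case (a), $\delta$ is comparable to the total mass that the agents place outside the support of $\xs$. The point $\Psi(Pz_i)$ is $x_i$ restricted to that support and renormalized on each simplex. Along one step, each coordinate changes by a factor $e^{O(h)}$. Finally, on each simplex, $R_i^\top\nabla^2\phi^\star R_i$ is the variance of the entries of $R_i$ under the current mixed strategy. Centering at their average over the support bounds this variance by $\norm{PR_i}^2+C\delta$. These observations prove \eqref{eq:local}.

Let $m$ be given by Lemma \ref{lem:obs}, and let $h\le1/m$. Suppose that $V^k\le B$ for all $k<K$. Apply the lemma from each starting index $j<K-m/h$, and bound the remaining $\varrho_j$ by a constant. This gives
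\[
\sum_{k<K}h\varrho_k^2\le m(m+1)\sum_{k<K}h\Delta^k+C(m+1).
\]
By \eqref{eq:step} and \eqref{eq:local}, there is $C'$ independent of $h$ and $K$ with
\[
V^K\le V^0-(1-C'h)\sum_{k<K}h\Delta^k+C'h .
\]
If $C'h\le1/2$, induction shows that $V^k\le B$ for all $k$, and hence $\sum_k\varrho_k^2<\infty$.

Since $\varrho_k\to0$, a subsequence satisfies $x_i^k\to\hat x\in E$ and $\yb^k\to\hat\yb$, with $g_i(\hat x)+\hat y_i\perp T_E$ for all $i$. By \eqref{eq:Delta} and \eqref{eq:local}, $\Delta_{\hat x,\hat\yb}\ge-C\delta$. So the increments of $V_{\hat x,\hat\yb}$ are bounded above by a summable sequence. This function tends to zero along the subsequence by \eqref{eq:recip}, and hence along the whole sequence. Thus $x_i^k\to\hat x$. For each $u\in\Xc$, \eqref{eq:step} shows that the partial sums of $\Delta^k_{u,\wb(u)}$ are bounded above. By \eqref{eq:Delta}, $\ip{G(u)}{\hat x-u}\le0$, so $\hat x$ is an equilibrium.

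In case (b), $\xs$ is an isolated point of the convex equilibrium set, so $\hat x=\xs$. We have $x_i-x_1=O(\varrho)$ and $G(x_1)=\sum_iR_i+O(\varrho)=O(\varrho)$. Near the limit, invertibility of $J$ gives $x_i-\xs=O(\varrho)$. Then $\yb-\wb(\xs)=O(\varrho)$ by the definition of $R_i$, and so $V\le C\varrho^2$. Let $S_j=\sum_{k\ge j}h\varrho_k^2$. Lemma \ref{lem:obs}, \eqref{eq:step} and \eqref{eq:local} give $S_j\le m(m+1)(V^j+ChS_j)$. For small $h$ and large $j$, it follows that $S_j\le C\varrho_j^2$, that is, $S_{j+1}\le(1-h/C)S_j$. So $\varrho_k$ and $V^k$ decay geometrically.

For the flow, the same argument with integrals and no remainder shows that $S(t)=\int_t^\infty\varrho^2$ decays exponentially. Since $V$ is nonincreasing, $V(t+1)\le CS(t)$ for large $t$.
\end{proof}

\begin{lemma}\label{lem:obs}
In the setting of Theorem \ref{thm:const}, for every $B$ there is an integer $m\ge1$ with the following property. If $h\le1/m$ and $V^k\le B$ for $j\le k\le j+m/h$, then
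\[
\varrho_j^2\le m\sum_{j\le k\le j+m/h}h\Delta^k .
\]
Likewise, $\varrho(t)^2\le m\int_t^{t+m}\Delta$ along \eqref{eq:flow} whenever $V(t)\le B$.
\end{lemma}

\begin{proof}
Suppose that a counterexample exists for every $m$. Shift it to start at time $0$ and, in the discrete case, hold each iterate for a time $h$. Put $\epsilon=\varrho(0)>0$. All limits below are taken as $m\to\infty$, along subsequences and on bounded time intervals. We have $\int\Delta=o(\epsilon^2)$, and then $\delta=o(\epsilon^2)$ uniformly, by \eqref{eq:local} or its continuous-time analogue. We may assume that $\epsilon\to\epsilon_0\ge0$.

\emph{Rescaling.} Let
\[
\tilde z_i=\frac{Pz_i-Pz_i(0)}\epsilon,\qquad\tilde x_i=\frac{x_i-x_i(0)}\epsilon,\qquad\tilde\yb=\frac{\yb-\yb(0)}\epsilon .
\]
The Cauchy--Schwarz inequality gives $\tilde\yb\to0$. Moreover, $\norm{\tilde x_i}\le C\norm{\tilde z_i}+o(1)$ and $\norm{PR_i}/\epsilon\le1+C\norm{\tilde\xb}+o(1)$. By Gronwall's inequality and compactness, $\tilde z_i$ and $\tilde x_i$ converge uniformly to continuous limits. So does $\Lb\xb/\epsilon$, and its limit is zero because $\int\Delta=o(\epsilon^2)$. Hence $x_i-x_1=o(\epsilon)$ and $P(z_i-z_1)=o(\epsilon)$.

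The limits $\zeta$ of $\tilde z_i$ and $\xi$ of $\tilde x_i$ therefore do not depend on $i$. Also, $PR_i(0)/\epsilon\to c_i$ with $\sum_i\norm{c_i}^2=1$. Writing $z^\circ=\lim Pz_i(0)$, we have
\begin{equation}\label{eq:xi}
\xi=\frac{\Psi(z^\circ+\epsilon_0\zeta)-\Psi(z^\circ)}{\epsilon_0}\quad\text{if }\epsilon_0>0,\qquad
\xi=\Psi'(z^\circ)\zeta\quad\text{if }\epsilon_0=0 .
\end{equation}

\emph{Linearization.} We claim that
\begin{equation}\label{eq:lin}
P\big(g_i(x_i)-g_i(\xs)\big)=PJ_i(x_i-\xs)+o(\epsilon),\qquad\int\ip{J_i(x_i-\xs)}{x_i-\xs}=o(\epsilon^2).
\end{equation}
In case (a) this holds because $g_i$ is affine. In case (b) with $\epsilon_0>0$, it follows from Lemma \ref{lem:rigid}, since $\Delta$ vanishes on the limit of the unscaled paths. In case (b) with $\epsilon_0=0$, we have $G(x_1)=O(\epsilon)$. Uniqueness of the equilibrium and invertibility of $J$ give $x_i-\xs=O(\epsilon)$, and \eqref{eq:lin} follows from differentiability.

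The second part of \eqref{eq:lin} implies $\xi(t)-\xi(s)\in W$ for all $s,t$, and so $\xi(t)\in W$. The first part gives $\dot\zeta=-\eta_i(c_i+PJ_i\xi)$. It also shows that $\sum_ic_i$ is the limit of $PJ(\Psi(Pz_1(0))-\xs)/\epsilon$, so $\sum_ic_i=PJb$ for some $b\in T_E$. Therefore
\[
\dot\zeta=-\eta_i(c_i+PJ_i\xi)=-\bar\eta PJ(b+\xi),\qquad\xi(t)\in W_E(r)\qquad(t\ge0).
\]

\emph{Contradiction.} The function $\zeta$ is bounded on $[0,\infty)$. If $\epsilon_0>0$, this follows from the bound on $Pz_i$. If $\epsilon_0=0$, it holds because $\ip{\Psi'(z^\circ)^{-1}(b+\xi)}{b+\xi}$ is nonincreasing. Let $\ell=-\bar\eta\ip{Jb}\xi$. As in Lemma \ref{lem:const}, non-resonance and \eqref{eq:skew} give
\[
\ip{\zeta(t)-\zeta(s)}{\xi(t)-\xi(s)}=(t-s)\big(\ell(t)-\ell(s)\big),\qquad
\tfrac d{dt}\ip\zeta b=-\bar\eta\ip{Jb}b-\ell\le-\ell .
\]
By \eqref{eq:xi}, $\xi$ is a strictly monotone function of $\zeta$. So $\ell$ is nondecreasing, with $\ell(0)=0$. Boundedness of $\zeta$ forces $\ell\equiv0$, and then $\zeta\equiv0$. Hence $c_i=0$ for all $i$, contradicting $\sum_i\norm{c_i}^2=1$.
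\end{proof}

\section{Examples}\label{sec:ex}

We now locate the resonant ratios in several cases and show that they cannot be ignored.

\medskip\noindent{\bf Matrix Games:} With the entropy, \eqref{eq:euler} is simultaneous multiplicative weights with a consensus term and an integrator.

\begin{corollary}
Let $A=\sum_iA_i$ be any $d_1\times d_2$ zero-sum game, let Assumption \ref{as:net} hold, and let $\phi$ be the negative entropy.
\begin{enumerate}
\item[(i)] For all but at most $\min(d_1,d_2)-1$ ratios of learning rates, and for each initial point, the noiseless iteration \eqref{eq:euler} converges to a Nash equilibrium for all sufficiently small constant step-sizes.
\item[(ii)] For each fixed $A$, the same conclusion holds with $\eta_1=\dots=\eta_n=1$ for Lebesgue-almost every splitting $(A_1,\dots,A_n)$ of $A$.
\end{enumerate}
\end{corollary}

\begin{proof}
A quasi-strict equilibrium exists, and $\operatorname{rank}(P_EJP_E)\le2(\min(d_1,d_2)-1)$. So (i) follows from Lemma \ref{lem:count} and Theorem \ref{thm:const}(a). For (ii), we may assume $A\ne0$, since otherwise no ratio is resonant. The point $\xs$, the face $\Es$ and the space $W$ can be fixed using $A$ alone. If $\sum_is_i=0$, then $r$ is resonant for the splitting $(A_i+s_iA)_i$ exactly when $r-s$ is resonant for $(A_i)_i$. The semialgebraic set of splittings for which $r=(1/n,\dots,1/n)$ is resonant thus meets each of these parallel $(n-1)$-dimensional slices in a finite set. By Fubini's theorem it has measure zero.
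\end{proof}

\noindent{\bf Identical Data:} Let $g_i=G/n$. If $r_i\ne1/n$ for some $i$, then $P_EJv=0$ on $W_E(r)$, so $r$ is not resonant. Theorem \ref{thm:main} therefore applies as soon as two agents use different learning rates, however small the difference.

\medskip\noindent{\bf A Relay Agent:} If $g_j=0$ for some $j$, then $r_jP_EJv=0$ on $W_E(r)$, and no choice of positive learning rates is resonant. In this special case the relay plays a role similar to the auxiliary states of \cite{holding,you,gao}.

\medskip\noindent{\bf Sharpness:} Let $\Xc=\R^d$ and $g_i(x)=J_ix$, and suppose that the learning rates are resonant. Let $U\subseteq W_\Xc(r)$ be spanned by $v,v'$ with $\ip{Jv}{v'}\neq0$. Then $\R^d=U\oplus(JU)^\perp$. Choose $H\succ0$ that makes this decomposition $H$-orthogonal, so that $HU=JU$, and put $\phi(x)=\frac12x^\top Hx$. The solution of $H\dot x=-\bar\eta Jx$ with $x(0)=v$ stays in $U$, conserves $x^\top Hx$, and is periodic and non-constant. Since $\eta_iJ_i=\bar\eta J$ on $U$, setting $x_i=x$ and $\yb=0$ solves \eqref{eq:flow} on every graph.

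For these games, the resonant ratios are thus \emph{exactly} those at which convergence fails for some admissible mirror map. To attain the bound $\lfloor d/2\rfloor$, choose that many distinct positive ratios $r^{(k)}$. Let $J_i$ be block diagonal with blocks $r_i^{(k)}\Omega$, where $\Omega$ is the planar rotation by $\pi/2$, and add a zero block if $d$ is odd.

\medskip\noindent{\bf Role of the Geometry:} Theorem \ref{thm:main} does not extend to all convex sets and strongly convex $\phi$. Take the unit disc with $\phi(x)=\frac12\norm x^2$, which is not steep, and $g_i(x)=\Omega x$. For $0<\omega\le\min_i\eta_i$ and $\norm{x_0}=1$, the functions $x_i=e^{-\omega\Omega t}x_0$, $z_i=(\eta_i/\omega)x_i$ and $\yb=0$ solve \eqref{eq:flow}. Here a cycle exists for every choice of learning rates.

\section{Conclusion}

Distributed mirror descent with integral feedback solves problems that its centralized counterpart cannot. Under Assumptions \ref{as:game}--\ref{as:phi}, it converges to a Nash equilibrium unless the ratio of the learning rates lies in a finite set, which can be read off from first-order data at one equilibrium. The conclusion persists under noise with diminishing step-sizes. It also holds with small constant step-sizes in entropic matrix games and at smooth nondegenerate interior equilibria.

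Several questions remain. We have no explicit bound on the step-size or the rate in terms of the graph and the distance from resonance, and no rate at boundary equilibria. Curved strategy sets with steep mirror maps, as in quantum games, and directed or time-varying networks are also not covered.

\end{document}
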